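\documentclass[11pt, oneside]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\inner}[2]{\langle #1,#2 \rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\LIM}{LIM}

\title{Exact linearization and low-rank approximation \\
of positive solutions of parameter-dependent equations \\
with power nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the positive solution of a system $Au+c(\xi)u^p=f$, where $A$ is a fixed matrix with nonpositive off-diagonal entries, $f\ge0$, $p\ge2$, and $c(\xi)$ is an affine function, with nonnegative coefficients, of any number of positive parameters. Assuming that this solution exists and is unique, we prove that each of its entries is exactly the compliance of a linear, symmetric and coercive equation in a Hilbert space, which is affine in the same parameters. The nonlinearity need not be small and $A$ need not be symmetric. Conversely, among nondecreasing $C^1$ nonlinearities vanishing exactly at the origin, only multiples of the powers $p\ge2$ have this property for all such systems. We give variants for sums of powers and for the exponential. For nonsingular M-matrices and one parameter, the representation extends to negative coefficients, up to the turning point. The approximation theory of linear equations then applies with unchanged constants. When each parameter ranges over $[1,\gamma]$, an entrywise relative error $\varepsilon$ is achieved by a polynomial of total degree less than $\frac12\sqrt\gamma\log(2/\varepsilon)$, whatever the number of parameters. For integer $p$ and a nonsingular M-matrix, this polynomial is computed in exact arithmetic from one solution, one Jacobian and evaluations of the residual. For one parameter, $\lceil\pi^{-2}\log(16\gamma)\log(4/\varepsilon)\rceil$ snapshots suffice, and the constant $\pi^{-2}$ is optimal.
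\end{abstract}

\section{Introduction}
\label{sec:introduction}

The aim of this paper is to determine the structure of the solution $u(\xi)\in\bR^N$ of a class of nonlinear systems
\begin{equation}
  \label{eq:equation}
  R(u(\xi);\xi)=0,\qquad \xi=(\xi_1,\hdots,\xi_d),
\end{equation}
and to deduce from it low-rank approximations
\begin{equation*}
  u(\xi)\approx\sum_{i=1}^r v_i\lambda_i(\xi)
\end{equation*}
whose rank, error and cost are known in advance.

In~\cite{GN}, Giraldi and Nouy compute such approximations with a truncated Newton-like solver. Their method is weakly intrusive, in the sense that it only calls the residual and a preconditioner. It rests on the hypothesis that the solution, the residual and the preconditioner have accurate low-rank approximations, and its robustness for a large number of parameters is left as an open question. These issues are much better understood for linear equations
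\begin{equation}
  \label{eq:linear}
  B(\xi)z(\xi)=b,\qquad B(\xi)=B_0+\sum_{j=1}^d\xi_jB_j,
\end{equation}
with symmetric positive semidefinite operators $B_j$, for which explicit approximation results follow from spectral theory and coercivity (see e.g.~\cite{MPT,BCM}). For nonlinear equations, the usual tool is a holomorphic extension given by the implicit function theorem~\cite{CCS,CD}, recently applied to low-rank solvers in~\cite{SV}. That tool covers more equations than we do here, but the resulting bounds involve a complex neighbourhood whose size depends on the problem.

We show that for a large family of reaction--diffusion problems, the nonlinear equation reduces exactly to the linear one. Consider
\begin{equation}
  \label{eq:power}
  R(v;\xi)=f-Av-c(\xi)v^p,\qquad c(\xi)=c_0+\sum_{j=1}^d\xi_jc_j,\qquad p\ge2,
\end{equation}
where products, powers and inequalities between vectors are entrywise. We assume that $f\ge0$, that $c_j\ge 0$, that the off-diagonal entries of $A$ are nonpositive, and that there is a unique positive solution for each $\xi\in(0,\infty)^d$. Such systems come from monotone discretizations of elliptic, parabolic, transport and nonlocal equations. Our main result is that for each $i$ there is a coercive equation~\eqref{eq:linear}, posed in a Hilbert space, such that
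\begin{equation}
  \label{eq:main-intro}
  u_i(\xi)=\inner{b}{z(\xi)}\qquad\text{for all }\xi\in(0,\infty)^d .
\end{equation}
The same is true of $u_i(\xi)^{p-1}$, which determines the Jacobian. We also prove that this property characterizes the powers $p\ge2$ among nondecreasing $C^1$ nonlinearities vanishing exactly at $0$. The Hilbert space is in general infinite-dimensional, and it never has to be constructed. Its existence is enough to transfer error bounds and algorithms from~\eqref{eq:linear} to~\eqref{eq:power}. The error bounds hold for every entry and every parameter value in a given box, and they do not depend on $N$, $A$, $f$, $p$ or the vectors $c_j$.

The closest earlier result known to us is due to Barnsley and Bessis~\cite{BB}. For elliptic equations with a quadratic nonlinearity and one parameter, they show that the positive solution is the Laplace transform of a positive measure. For $d=1$, \eqref{eq:main-intro} says that $u_i$ is a Stieltjes function, which is a stronger property. For a single scalar equation, this is the known moment property of the Fuss--Catalan numbers (see~\cite{LP}). Stieltjes representations are also obtained by fixed-point arguments for the quadratic vector equation of random matrix theory~\cite{AEK}. Finally, Carleman's method embeds a polynomial equation in an infinite linear system, but this system is not symmetric, and error bounds such as those of~\cite{Carleman} require a weak nonlinearity.
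\bigskip

The outline is as follows. Section~\ref{sec:compliance} shows that the outputs of linear equations are stable under certain nonlinear means. In Section~\ref{sec:linearization}, we solve~\eqref{eq:equation} by an iteration made of these means only, which gives the main result. We then treat the exponential nonlinearity, the converse statement and the turning point. Section~\ref{sec:lowrank} derives low-rank approximations of the solution and of the preconditioner, and Section~\ref{sec:solver} presents a weakly intrusive solver. Section~\ref{sec:examples} contains examples, which show in particular that the one-parameter bound is sharp and that the sign conditions cannot be dropped.

\section{Outputs of linear parameter-dependent equations}
\label{sec:compliance}

In this section, we introduce the class of functions appearing in~\eqref{eq:main-intro}. We write $\one$ for a vector of ones.

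\subsection{Compliance functions}

A function $s:(0,\infty)^d\to(0,\infty)$ is called a \emph{compliance function} if there are a real Hilbert space $H$, a vector $b\in H$ and bounded self-adjoint positive semidefinite operators $B_0,\hdots,B_d$ such that
\begin{equation}
  \label{eq:compliance}
  s(\xi)=\inner{b}{B(\xi)^{-1}b},\qquad B(\xi)=B_0+\sum_{j=1}^d\xi_jB_j,\qquad B(\one)=I .
\end{equation}
The set of these functions is denoted by $\cC_d$. Note that $\norm{b}^2=s(\one)$ and
\begin{equation}
  \label{eq:spectrum}
  \min(1,\xi_1,\hdots,\xi_d)\,I\preceq B(\xi)\preceq\max(1,\xi_1,\hdots,\xi_d)\,I .
\end{equation}
Every $s\in\cC_d$ can be written
\begin{equation}
  \label{eq:sup}
  s(\xi)=\sup_{x\in X}\big(2\ell(x)-a(x;\xi)\big),\qquad a(x;\xi)=a_0(x)+\sum_{j=1}^d\xi_ja_j(x),
\end{equation}
with $X=H$, $\ell(x)=\inner{b}{x}$ and $a_j(x)=\inner{B_jx}{x}$.

Conversely, suppose that a positive and finite function $s$ is given by~\eqref{eq:sup}, where $X$ is any real vector space, $\ell$ is a linear form and the $a_j$ are nonnegative quadratic forms. Then $\ell(x)^2\le s(\one)a(x;\one)$ and $a_j(x)\le a(x;\one)$. Hence $\ell$ and the $a_j$ define continuous forms on the Hilbert space obtained from $X$ by quotient and completion with respect to $a(\cdot;\one)$. The supremum is unchanged by density, and the Riesz theorem gives $s\in\cC_d$. In particular, fixing some of the variables of a compliance function gives a compliance function of the others. By optimizing over the multiples of $x$, we also see that~\eqref{eq:sup} is equivalent to
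\begin{equation}
  \label{eq:inf}
  1/s(\xi)=\inf\{a(x;\xi):x\in X,\ \ell(x)=1\}.
\end{equation}

For $d=1$, the spectral theorem for $B_1$ shows that $\cC_1$ is the set of nonzero Stieltjes functions
\begin{equation}
  \label{eq:stieltjes}
  s(\xi)=\int_{[0,1]}\frac{\rmd\nu(\theta)}{1-\theta+\theta\xi},
\end{equation}
where $\nu$ is a finite positive measure.

\subsection{Stability under means and limits}

Up to inversion and homogenization, $\cC_d$ is the Bessmertny\u{\i} class of network theory~\cite{KV}. The next lemma combines classical constructions, namely the parallel sum~\cite{AD}, the integral formula for geometric means~\cite{KA}, and the fixed-point description of power means~\cite{LimPalfia}. We give a complete proof.

\begin{lemma}
\label{lem:closure}
The set $\cC_d$ contains the positive constants and the functions $1/\xi_j$, and it has the following properties.
\begin{itemize}
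\item[(i)] If $s_1,s_2\in\cC_d$ and $\alpha>0$, then $\alpha s_1$, $s_1+s_2$ and $(1/s_1+1/s_2)^{-1}$ belong to $\cC_d$.
\item[(ii)] A positive and finite pointwise limit of a sequence in $\cC_d$ belongs to $\cC_d$.
\item[(iii)] If $s_1,\hdots,s_m\in\cC_d$, $\alpha_l\ge0$ and $\sum_l\alpha_l\le1$, then $\prod_ls_l^{\alpha_l}\in\cC_d$.
\item[(iv)] If $s_1,\hdots,s_m\in\cC_d$, $q\ge1$, and the $\alpha_l\ge0$ are not all zero, then $\big(\sum_l\alpha_ls_l^{1/q}\big)^q\in\cC_d$.
\end{itemize}
\end{lemma}

\begin{proof}
Constants and the functions $1/\xi_j$ are obtained with $H=\bR$.

(i) Multiples are obtained by scaling $b$, and sums by taking the direct sum of two Hilbert spaces. For the third function, let $s_1$ and $s_2$ be represented by $(X_1,\ell_1,a^1)$ and $(X_2,\ell_2,a^2)$. On
\begin{equation*}
X=\{(x_1,x_2)\in X_1\times X_2:\ell_1(x_1)=\ell_2(x_2)\},
\end{equation*}
set $\ell(x)=\ell_1(x_1)$ and $a(x;\xi)=a^1(x_1;\xi)+a^2(x_2;\xi)$. The infimum in~\eqref{eq:inf} is then $1/s_1+1/s_2$.

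(ii) Let $s_n\to s$, where $s_n$ is represented by $(H_n,b_n,B^n)$. The norms $\norm{b_n}=s_n(\one)^{1/2}$ are bounded. Let $X$ be the space of bounded sequences $x=(x_n)$ with $x_n\in H_n$. Let $\LIM$ be a Banach limit, which is a positive linear form on bounded real sequences extending the usual limit. Define
\begin{equation*}
  \ell(x)=\LIM\inner{b_n}{x_n},\qquad a_j(x)=\LIM\inner{B^n_jx_n}{x_n}.
\end{equation*}
Then
\begin{equation*}
  2\ell(x)-a(x;\xi)=\LIM\big(2\inner{b_n}{x_n}-\inner{B^n(\xi)x_n}{x_n}\big)\le\LIM s_n(\xi)=s(\xi).
\end{equation*}
Equality holds for $x_n=B^n(\xi)^{-1}b_n$, which is a bounded sequence by~\eqref{eq:spectrum}. Thus $s$ has the form~\eqref{eq:sup}.

(iii) For $0<\alpha<1$, we have
\begin{equation*}
  s_1^{1-\alpha}s_2^{\alpha}=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\Big(\frac1{s_1}+\frac t{s_2}\Big)^{-1}t^{\alpha-1}\,\rmd t .
\end{equation*}
The Riemann sums on $[1/n,n]$ belong to $\cC_d$ by (i), and so does the integral, by two applications of (ii). The case $\sum_l\alpha_l=1$ follows by induction on $m$. The general case follows by adding the constant $1$ as a factor.

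(iv) Let $M$ be the function in question. Set $y_0=1$ and
\begin{equation*}
  y_{n+1}=\sum_l\alpha_l\,y_n^{1-1/q}s_l^{1/q}=y_n^{1-1/q}M^{1/q}.
\end{equation*}
The first expression shows that $y_n\in\cC_d$ for all $n$, by (i) and (iii). The second shows that $y_n\to M$ pointwise. We conclude with (ii).
\end{proof}

\section{Linearization of the nonlinear equation}
\label{sec:linearization}

\subsection{Power nonlinearities}
\label{sec:main}

We consider a residual which is slightly more general than~\eqref{eq:power},
\begin{equation}
  \label{eq:general}
  R(v;\xi)=f-Av-\sum_{k=1}^K\Big(c_{k,0}+\sum_{j=1}^d\xi_jc_{k,j}\Big)v^{p_k},\qquad1<p_1\le\hdots\le p_K,
\end{equation}
and we set
\begin{equation*}
  q=\max(1,p_K-1),\qquad\kappa=\frac{q}{p_1-1}.
\end{equation*}
For~\eqref{eq:power}, we have $q=p-1$ and $\kappa=1$. We assume that
\begin{itemize}
\item[(A1)] the off-diagonal entries of $A$ are nonpositive, $f\ge0$, and $c_{k,j}\ge0$ for all $k,j$,
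\item[(A2)] for each $\xi\in(0,\infty)^d$, Equation~\eqref{eq:equation} has exactly one solution $u(\xi)\in(0,\infty)^N$.
\end{itemize}
Some later statements use the following condition instead of (A2):
\begin{itemize}
\item[(A3)] $A$ is a nonsingular M-matrix and $A^{-1}f>0$.
\end{itemize}
Recall that a nonsingular M-matrix has nonpositive off-diagonal entries and a nonnegative inverse. For every diagonal $E\ge0$, the matrix $A+E$ is then again a nonsingular M-matrix, and $0\le(A+E)^{-1}\le A^{-1}$, with the same zero entries~\cite{BP}.

Under (A1), condition (A3) implies (A2). Indeed, write the nonlinear term as $E(v)v$ with $E(v)\ge0$ diagonal. Brouwer's theorem for $v\mapsto(A+E(v))^{-1}f$ on $[0,A^{-1}f]$ gives a solution with $0<u\le A^{-1}f$. The nonlinearity being nondecreasing, the difference of two solutions lies in the kernel of some $A+E$, and so it vanishes. This argument applies to any nondecreasing $C^1$ nonlinearity vanishing at $0$. Assumption (A2) also allows equations of logistic type, where $A$ has a negative eigenvalue and $f$ may be zero.

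\begin{theorem}
\label{th:main}
Assume (A1) and (A2). For each $i$, both $u_i^q$ and $u_i$ are compliance functions of $(\xi_1^\kappa,\hdots,\xi_d^\kappa)$.

In particular, for the residual~\eqref{eq:power}, the functions $u_i$ and $u_i^{p-1}$ belong to $\cC_d$. In that case there are a Hilbert space $H$, operators $B_j$ as in~\eqref{eq:compliance}, a vector $b\in H$ and a linear map $C:H\to\bR^N$ such that
\begin{equation}
  \label{eq:realization}
  u(\xi)=C\,B(\xi)^{-1}b\quad\text{for all }\xi\in(0,\infty)^d,\qquad\norm{C}\le1,\qquad\norm{b}=\norm{u(\one)},
\end{equation}
where $\bR^N$ has the Euclidean norm.
\end{theorem}

\begin{proof}
Choose $\sigma>0$ larger than all diagonal entries of $A$. Then $S=\sigma I-A$ is nonnegative and has a positive diagonal. With the convention $\xi_0=1$, define for $v>0$
\begin{equation}
  \label{eq:T}
  T(v)=\left(\frac{f+Sv}{\sigma v^{-q}+\sum_{k=1}^K\sum_{j=0}^d\xi_jc_{k,j}\,v^{p_k-1-q}}\right)^{\frac1{q+1}} .
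\end{equation}

We first show that $T^n(\one)\to u(\xi)$ for each fixed $\xi$. The exponents in the denominator are nonpositive, so that $T$ is order-preserving. Multiplying the denominator by $v^{q+1}$ shows that $T(v)_i-v_i$ has the sign of $R_i(v;\xi)$. By (A2), $u=u(\xi)$ is therefore the only positive fixed point of $T$. For $\lambda\ge1$, (A1) gives
\begin{equation*}
  R(\lambda u;\xi)\le\lambda R(u;\xi)=0\qquad\text{and}\qquad R(u/\lambda;\xi)\ge R(u;\xi)/\lambda=0 .
\end{equation*}
Hence $T^n(\lambda u)$ decreases and stays above $u$, while $T^n(u/\lambda)$ increases and stays below $u$. Both limits are positive fixed points, so they are equal to $u$. For $\lambda$ large enough we have $u/\lambda\le\one\le\lambda u$, and the claim follows.

Next, let $\eta_j=\xi_j^\kappa$, and let $\cC_d$ refer to the variables $\eta_1,\hdots,\eta_d$. We show that if all entries of $w=v^q$ belong to $\cC_d$, then so do those of $T(v)^q$. With $\alpha_k=(p_k-1)/q\in[1/\kappa,1]$, we have
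\begin{equation*}
  T(v)_i^q=\beta_i^{\frac1{q+1}}\,h_i^{\frac q{q+1}},
\end{equation*}
where
\begin{equation*}
  \beta_i=\Big(f_i+\sum_{l=1}^NS_{il}\,w_l^{1/q}\Big)^q,\qquad
  \frac1{h_i}=\frac{\sigma}{w_i}+\sum_{k=1}^K\sum_{j=0}^d\frac{(c_{k,j})_i}{(1/\eta_j)^{1/\kappa}\,w_i^{1-\alpha_k}} .
\end{equation*}
Lemma~\ref{lem:closure}(iv), applied to $1,w_1,\hdots,w_N$, gives $\beta_i\in\cC_d$. Since $1/\kappa+1-\alpha_k\le1$, each denominator in the double sum belongs to $\cC_d$ by (iii), and then $h_i\in\cC_d$ by (i). Another use of (iii) gives $T(v)_i^q\in\cC_d$.

By induction, the entries of $T^n(\one)^q$ belong to $\cC_d$. Then $u_i^q\in\cC_d$ by (ii), and $u_i=(u_i^q)^{1/q}\in\cC_d$ by (iii).

Finally, let $\kappa=1$ and let $u_i$ be represented by $(H_i,b_i,B^i)$, so that $\norm{b_i}^2=u_i(\one)$. We obtain~\eqref{eq:realization} with $H=\bigoplus_iH_i$, $B=\bigoplus_iB^i$, $b=(\norm{b_i}b_i)_i$ and $(Cz)_i=\inner{b_i}{z_i}/\norm{b_i}$.
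\end{proof}

The map $C$ is a contraction which does not depend on $\xi$. It sends any low-rank, polynomial or tensor approximation of $z(\xi)=B(\xi)^{-1}b$ to an approximation of $u$ of the same form, with no larger error. In particular, on any set of parameters, the Kolmogorov widths and the singular values of $u$ are bounded by those of $z$.

\begin{remark}
The same proof covers a load $f=\sum_l\zeta_lf_l$ with $f_l\ge0$ and $\zeta_l>0$, the $\zeta_l^{-q}$ being additional variables of the compliance functions. Also, by Lemma~\ref{lem:closure}(i) and (ii), the conclusion passes to positive point values or local averages of the solution of a partial differential equation, whenever they are limits of those of discretizations satisfying (A1) and (A2).
\end{remark}

\subsection{Exponential nonlinearity}

For the exponential, no sign condition on the load is needed.

\begin{corollary}
\label{cor:exp}
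Let $A$ be a nonsingular M-matrix with $A\one\ge0$, let $f\in\bR^N$, and let $c(\xi)=c_0+\sum_j\xi_jc_j$ with $c_j\ge0$. Then $Au+c(\xi)e^u=f$ has a unique solution, and $e^{u_i}\in\cC_d$ for each $i$.
\end{corollary}

\begin{proof}
Uniqueness follows from monotonicity as above. Replacing $u$ by $u-A^{-1}f$ and $c$ by $c\,e^{A^{-1}f}$, we may assume that $f=0$. For $q\ge1$, the equation $Av+q^{-1}c(\xi)v^{q+1}=A\one$ satisfies (A1) and (A3), and its solution satisfies $0<v\le\one$. The vector $y_q=q(v-\one)$ satisfies
\begin{equation*}
  Ay_q+c(\xi)(\one+y_q/q)^{q+1}=0,\qquad-A^{-1}c(\xi)\le y_q\le0 .
\end{equation*}
It is bounded as $q\to\infty$, and each cluster point solves $Au+c(\xi)e^u=0$. Hence the solution exists, $y_q\to u$, and $v^q\to e^u$. We conclude with Theorem~\ref{th:main} and Lemma~\ref{lem:closure}(ii).
\end{proof}

\subsection{Characterization of linearizable nonlinearities}

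The following converse shows that the change of variables in Theorem~\ref{th:main} cannot be omitted, either for $p<2$ or for sums of distinct powers.

\begin{theorem}
\label{th:converse}
Let $g\in C^1([0,\infty))$ be nondecreasing, with $g(0)=0$ and $g>0$ on $(0,\infty)$. The following statements are equivalent.
\begin{itemize}
\item[(a)] For all $N$, all $A$ and $f\ge0$ satisfying (A3), and all $c_0,c_1\ge0$, the entries of the positive solution of $Au+(c_0+\xi c_1)g(u)=f$ belong to $\cC_1$.
\item[(b)] $g(v)=\alpha v^p$ for some $\alpha>0$ and $p\ge2$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{th:main} shows that (b) implies (a). Assume (a). The function $G(x)=\int_x^1\rmd v/g(v)$ is a decreasing bijection from $(0,\infty)$ onto an interval $J=(t_0,\infty)$, with $-\infty\le t_0<0$. Let $y=G^{-1}$. The flow of $\dot v=-g(v)$ is $Y_t(x)=y(t+G(x))$.

Fix $x,\lambda>0$ and $\tau\ge0$, and consider the system
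\begin{equation*}
  u_i-\lambda_iu_{i-1}+h_i\,g(u_i)=0,\qquad1\le i\le2M,\qquad u_0=x .
\end{equation*}
Here $\lambda_{M+1}=\lambda$ and the other $\lambda_i$ are equal to $1$, while $h_i=\xi/M$ for $i\le M$ and $h_i=\tau/M$ for $i>M$. This system is of the form considered in (a). It consists of two implicit Euler schemes, so that $u_{2M}\to Y_\tau(\lambda Y_\xi(x))$ as $M\to\infty$. By Lemma~\ref{lem:closure}(ii), the function
\begin{equation}
  \label{eq:twoflows}
  \xi\mapsto y\big(\tau+\Phi_\lambda(\xi+G(x))\big),\qquad\text{where }\Phi_\lambda(t)=G(\lambda y(t)),
\end{equation}
belongs to $\cC_1$.

Taking $\tau=0$ and $\lambda=x=1$ shows that $y$ has the form~\eqref{eq:stieltjes} on $(0,\infty)$. Therefore $|y'(t)|$ is nonincreasing and $t^2|y'(t)|$ is nondecreasing there. It follows that $y'(\tau+h)/y'(\tau)\to1$ as $\tau\to\infty$, locally uniformly in $h\in\bR$, and so
\begin{equation*}
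  \Phi_\lambda(t)=\lim_{\tau\to\infty}\frac{y(\tau+\Phi_\lambda(t))-y(\tau)}{y'(\tau)},\qquad t\in J .
\end{equation*}
Functions in $\cC_1$ are convex. Since $x$ is arbitrary in~\eqref{eq:twoflows}, the numerator is convex in $t\in J$. The denominator is negative, so $\Phi_\lambda$ is concave. But $\Phi_\lambda$ is an increasing bijection of $J$, and its inverse $\Phi_{1/\lambda}$ is also concave. Hence $\Phi_\lambda$ is affine, which means that $G(\lambda x)=k(\lambda)G(x)+l(\lambda)$ for some numbers $k(\lambda)>0$ and $l(\lambda)$.

Differentiating in $x$ shows that $g(\lambda x)/g(x)$ does not depend on $x$. Thus $g/g(1)$ is continuous and multiplicative, and $g(v)=\alpha v^p$, with $p\ge1$ because $g$ is $C^1$ and vanishes at $0$. Then $y(t)=(1+\alpha(p-1)t)^{-1/(p-1)}$ if $p>1$, and $y(t)=e^{-\alpha t}$ if $p=1$. Since~\eqref{eq:stieltjes} gives $y(t)\ge y(1)/t$ for $t\ge1$, we must have $p\ge2$.
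\end{proof}

\subsection{Extension up to the turning point}
\label{sec:fold}

We now let a single parameter take negative values, for which the nonlinearity becomes a source term. Let
\begin{equation*}
  R(v;\xi)=f-Av-\xi\,c\,g(v),\qquad c\ge0,\quad c\ne0 .
\end{equation*}
We consider two cases. In the first one, $g(v)=v^p$ with $p\ge2$, (A1) and (A3) hold, and we set $s=u$. In the second one, $g(v)=e^v$, $A$ is as in Corollary~\ref{cor:exp}, and we set $s=e^u$.

The turning point $\lambda^\star$ is the supremum of the $\lambda\ge0$ for which $R(\cdot;-\lambda)$ has a zero $v\ge A^{-1}f$. It is positive by the implicit function theorem. For $0\le\lambda<\lambda^\star$, the iteration $v\mapsto A^{-1}(f+\lambda c\,g(v))$ started at $A^{-1}f$ increases to the smallest such zero. We denote this zero by $u(-\lambda)$. It is nondecreasing in $\lambda$.

\begin{theorem}
\label{th:fold}
In both cases, $\lambda^\star$ is finite and there are finite positive measures $\mu_i$ such that
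\begin{equation}
  \label{eq:fold}
  s_i(\xi)=\int_{[0,1/\lambda^\star]}\frac{\rmd\mu_i(t)}{1+\xi t}\qquad\text{for all }\xi>-\lambda^\star .
\end{equation}
The point $1/\lambda^\star$ belongs to the support of at least one $\mu_i$. Moreover, $s_i$ is a compliance function of $\xi+\lambda$ for every $\lambda\in[0,\lambda^\star]$.
\end{theorem}

\begin{proof}
We first check, by a classical convexity argument (compare~\cite{CR}), that $u$ is analytic on $(-\lambda^\star,\infty)$. For $\lambda\ge0$, let $L(v)=\lambda A^{-1}\diag(c\,g'(v))\ge0$, and let $\rho$ denote the spectral radius. For $0<\lambda<\lambda'<\lambda^\star$, set $\underline u=u(-\lambda)$ and $e=u(-\lambda')-\underline u\ge0$. Convexity of $g$ gives
\begin{equation*}
  e\ge\frac{\lambda'}{\lambda}L(\underline u)e+(\lambda'-\lambda)A^{-1}(c\,g(\underline u)).
\end{equation*}
The last term is positive at each index where $L(\underline u)$ has a nonzero row. Restricting to these indices, we get $\rho(L(\underline u))\le\lambda/\lambda'<1$. For $\lambda=0$, we have $L=0$. In both situations, the implicit function theorem gives a local analytic branch of solutions through $\underline u$.

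At negative parameters, the solutions $v$ of this branch satisfy $\rho(L(v))<1$. Such a solution is the smallest one. Indeed, by convexity, its difference $e'\ge0$ with the smallest one satisfies $e'\le L(v)e'$, and so $e'=0$. For $\xi\ge0$, the solution is unique and the Jacobian is invertible. Hence $u$ is analytic on $(-\lambda^\star,\infty)$.

By Theorem~\ref{th:main} or Corollary~\ref{cor:exp}, $s_i$ has the form~\eqref{eq:stieltjes} for $\xi>0$. It is bounded as $\xi\to0$, so the substitution $t=\theta/(1-\theta)$ gives $s_i(\xi)=\int_{[0,\infty)}(1+\xi t)^{-1}\rmd\mu_i(t)$ with $\mu_i$ finite. By monotone convergence, the moments of $\mu_i$ are the Taylor coefficients of $\lambda\mapsto s_i(-\lambda)$ at $0$. They are nonnegative, so by Pringsheim's theorem the radius of convergence is at least $\lambda^\star$. Thus $\mu_i$ is supported in $[0,1/\lambda^\star]$, and~\eqref{eq:fold} follows by analytic continuation. Since $c\ne0$, $s$ is not constant, and so $\lambda^\star<\infty$.

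If no support contained $1/\lambda^\star$, the integrals would be positive and analytic beyond $-\lambda^\star$. They would give a solution there by analytic continuation, which contradicts the definition of $\lambda^\star$. For the last assertion, write $1+\xi t=(1-\lambda t)+(\xi+\lambda)t$ and use~\eqref{eq:sup} with $X=L^2(\mu_i)$.
\end{proof}

\section{Low-rank approximation of the solution and the preconditioner}
\label{sec:lowrank}

In this section, $s$ is a vector-valued function whose entries are compliance functions. By Section~\ref{sec:linearization}, it can be $u$ or $u^{p-1}$ for~\eqref{eq:power} under (A1) and (A2), or $e^u$ in Corollary~\ref{cor:exp}. The arguments below are standard for linear equations, and the point is that they now apply to these nonlinear ones.

After rescaling the parameters, we work on a box $[1,\gamma]^d$ with $\gamma>1$, and we fix $\varepsilon\in(0,1)$. For the general residual~\eqref{eq:general}, Theorems~\ref{th:one} and~\ref{th:many} hold in the variables $\xi_j^\kappa$, with $\gamma^\kappa$ in place of $\gamma$.

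\subsection{Interpolation in one parameter}

We use the solution of Zolotarev's third problem. For each $n\ge1$, there is a rational function $r(z)=\prod_{j=1}^n(z-\xi_j^\star)/(z-z_j)$, with distinct zeros $\xi_j^\star\in[1,\gamma]$ and poles $z_j<0$, such that
\begin{equation}
  \label{eq:zolotarev}
  \frac{\max_{[1,\gamma]}|r|}{\min_{[-\infty,0]}|r|}\le Z_n:=4\exp\Big(-\frac{\pi^2n}{\log(16\gamma)}\Big).
\end{equation}
Its zeros and poles are given by elliptic functions~\cite{Akhiezer}. The bound is~\cite[Corollary~3.2]{BT}, after the M\"obius transformation used in the proof of~\cite[Corollary~4.2]{BT}. We define the interpolation
\begin{equation*}
  \cI_n[s](\xi)=\sum_{j=1}^ns(\xi_j^\star)\,\frac{r(\xi)}{(\xi-\xi_j^\star)\,r'(\xi_j^\star)} .
\end{equation*}
Its points and basis functions depend only on $n$ and $\gamma$. The next estimate is the one used for Stieltjes functions of matrices (see e.g.~\cite{MR}).

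\begin{theorem}
\label{th:one}
If the entries of $s$ belong to $\cC_1$, then $|s(\xi)-\cI_n[s](\xi)|\le Z_n\,s(\xi)$ for all $\xi\in[1,\gamma]$. An entrywise relative error $\varepsilon$ is thus obtained with
\begin{equation*}
  n=\big\lceil\pi^{-2}\log(16\gamma)\log(4/\varepsilon)\big\rceil
\end{equation*}
snapshots.
\end{theorem}

\begin{proof}
Let $k_\theta(\xi)=(1-\theta+\theta\xi)^{-1}$ and $z=1-1/\theta\in[-\infty,0]$. The function $k_\theta(\xi)(1-r(\xi)/r(z))$ is a polynomial of degree less than $n$ divided by $\prod_j(\xi-z_j)$, and it agrees with $k_\theta$ at the points $\xi_j^\star$. It is therefore equal to $\cI_n[k_\theta]$. By~\eqref{eq:zolotarev}, $|k_\theta-\cI_n[k_\theta]|\le Z_nk_\theta$ on $[1,\gamma]$. We integrate this inequality against the positive measure in~\eqref{eq:stieltjes}.
\end{proof}

In the setting of Theorem~\ref{th:fold}, the result applies to any interval $[\xi_-,\xi_+]$ with $\xi_->-\lambda^\star$, with $\gamma=(\xi_++\lambda^\star)/(\xi_-+\lambda^\star)$. The rank bound thus grows only logarithmically as the turning point is approached.

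\subsection{Approximation with many parameters}

\begin{theorem}
\label{th:many}
Let the entries of $s$ belong to $\cC_d$, and let $m=\lceil\frac12\sqrt\gamma\,\log(2/\varepsilon)\rceil$. There is a polynomial $\widetilde s$ of total degree at most $m-1$ such that
\begin{equation*}
  |s(\xi)-\widetilde s(\xi)|\le\varepsilon\,s(\xi)\qquad\text{for all }\xi\in[1,\gamma]^d .
\end{equation*}
Its rank is at most $\binom{m-1+d}{d}$, which is polynomial in $d$ for fixed $\gamma$ and $\varepsilon$.
\end{theorem}

\begin{proof}
Let $\chi$ be the Chebyshev polynomial of degree $m$ for $[1,\gamma]$, normalized by $\chi(0)=1$. On this interval,
\begin{equation*}
  |\chi|\le2\Big(\frac{\sqrt\gamma-1}{\sqrt\gamma+1}\Big)^m\le2e^{-2m/\sqrt\gamma}\le\varepsilon .
\end{equation*}
The function $\phi(x)=(1-\chi(x))/x$ is a polynomial of degree $m-1$. If $s_i$ is given by~\eqref{eq:compliance}, set
\begin{equation}
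  \label{eq:stilde}
  \widetilde s_i(\xi)=\inner{b}{\phi(B(\xi))b}.
\end{equation}
This is a polynomial of total degree at most $m-1$, and $s_i-\widetilde s_i=\inner{b}{\chi(B)B^{-1}b}$. The spectrum of $B(\xi)$ lies in $[1,\gamma]$ by~\eqref{eq:spectrum}, so the spectral theorem gives the bound.
\end{proof}

When the parameters have decreasing influence, the dependence on $d$ can be removed. The next statement is the counterpart of the weighted estimate proved in~\cite{BCM} for linear diffusion equations.

\begin{proposition}
\label{prop:weighted}
Let $p\ge2$ and $f\ge0$, and assume (A3). Let $u(y)$, $y\in[-1,1]^d$, be the positive solution of $Au+(\bar c+\sum_jy_j\psi_j)u^p=f$. Assume that $\sum_j\rho_j|\psi_j|\le\vartheta\,\bar c$ for some $\rho_j>1$ and $0<\vartheta<1$. Then the Taylor coefficients $t_\nu$ of $u$ at $0$ satisfy, entrywise,
\begin{equation*}
  \sum_{\nu}\rho^{2\nu}t_\nu^2\le\frac{u(0)^2}{1-\vartheta^2}.
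\end{equation*}
\end{proposition}

\begin{proof}
We apply Theorem~\ref{th:main} with one parameter $\xi_l$ multiplying each nonzero entry $\bar c_l$. This gives $u_i(y)=\inner{b}{(I+E(y))^{-1}b}$, where $\norm{b}^2=u_i(0)$, $E(y)=\sum_l\zeta_lB_l$ and $\zeta_l=\sum_jy_j(\psi_j)_l/\bar c_l$. For complex $y$ with $|y_j|=\rho_j$, we have $|\zeta_l|\le\vartheta$. Since $\sum_lB_l\preceq I$, we get in the complexified space
\begin{equation*}
  |\inner{E(y)x}{x'}|\le\vartheta\sum_l\norm{B_l^{1/2}x}\,\norm{B_l^{1/2}x'}\le\vartheta\norm{x}\norm{x'} .
\end{equation*}
The homogeneous part of degree $k$ of $u_i$ is therefore bounded by $\vartheta^ku_i(0)$ on this torus. We apply Parseval's identity and sum over $k$.
\end{proof}

By the Cauchy--Schwarz inequality, keeping only the terms with $\nu$ in a finite set $\Lambda$ gives an approximation of rank at most $\#\Lambda$. Its error on $[-1,1]^d$ is at most $(1-\vartheta^2)^{-1/2}(\sum_{\nu\notin\Lambda}\rho^{-2\nu})^{1/2}u(0)$.

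\subsection{Approximation of the preconditioner and of the residual}

Consider~\eqref{eq:power} under (A1) and (A3). Newton's preconditioner at the solution is
\begin{equation*}
  P(\xi)=-R'(u(\xi);\xi)=A+p\diag(c(\xi)u(\xi)^{p-1}).
\end{equation*}
Let $\widetilde P$ be obtained by replacing $u^{p-1}$ with its approximation from Theorem~\ref{th:one} or~\ref{th:many}. We have $P^{-1}\ge0$ and $Pu=f+(p-1)c\,u^p\ge(p-1)c\,u^p$. Hence, for $|v|\le u$,
\begin{equation*}
  |P^{-1}(P-\widetilde P)v|\le\varepsilon p\,P^{-1}(c\,u^p)\le\frac{\varepsilon p}{p-1}\,u\le2\varepsilon u .
\end{equation*}
Thus $\norm{I-P(\xi)^{-1}\widetilde P(\xi)}\le2\varepsilon$ in the matrix norm subordinate to $\max_i|v_i|/u_i(\xi)$. As noted in~\cite{GN}, an error bound in the Frobenius norm does not give a sharp control of subordinate norms.

\begin{remark}
For $d=1$ and integer $p$, the residual $R(\cI_n[u](\xi);\xi)$ is a polynomial of degree at most $pn$ divided by $\prod_j(\xi-z_j)^p$. Its rank is therefore at most $pn+1$, whereas expanding the $p$th power of a general rank-$n$ approximation produces of the order of $n^p$ terms.
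\end{remark}

\section{Weakly intrusive solver}
\label{sec:solver}

Formula~\eqref{eq:stilde} involves the unknown operators $B_j$. Here we show that it can be evaluated from calls to the residual. We consider~\eqref{eq:power} with an integer $p\ge2$, under (A1) and (A3).

For a direction $\delta\in\bR^d$, write $u(\one+t\delta)=\sum_{k\ge0}U_k(\delta)t^k$ for small $t$, with $U_0=u(\one)$. Identifying the coefficients of $t^k$ in~\eqref{eq:equation} gives
\begin{equation}
  \label{eq:recursion}
  U_k(\delta)=P(\one)^{-1}\,[t^k]\,R\Big(\sum_{l<k}U_l(\delta)t^l;\ \one+t\delta\Big),\qquad k\ge1,
\end{equation}
where $[t^k]$ denotes the coefficient of $t^k$. This is the recursion of the asymptotic numerical method~\cite{ANM}. The Taylor series may diverge on most of $[1,\gamma]^d$, so we use the weighted sum
\begin{equation}
  \label{eq:solver}
  \widetilde u(\xi)=\sum_{k=0}^{m-1}\omega_k\,U_k(\xi-\one),\qquad\text{where}\quad\sum_{k=0}^{m-1}\omega_kx^k=\phi(1-x),
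\end{equation}
with $m$ and $\phi$ as in Theorem~\ref{th:many} and its proof. The weights depend only on $m$ and $\gamma$.

\begin{theorem}
\label{th:solver}
Consider~\eqref{eq:power} with an integer $p\ge2$, and assume (A1) and (A3). The approximation~\eqref{eq:solver} satisfies
\begin{equation*}
  \frac{\widetilde u(\xi)}{1+\varepsilon}\le u(\xi)\le\frac{\widetilde u(\xi)}{1-\varepsilon}\qquad\text{for all }\xi\in[1,\gamma]^d .
\end{equation*}
In exact arithmetic, the polynomial $\widetilde u$ is computed from $u(\one)$, a factorization of $P(\one)$, and at most
\begin{equation*}
  \frac{p\,m^2}{2}\binom{m+d-2}{d-1}
\end{equation*}
evaluations of the residual. Its value at a single $\xi$ requires at most $pm^2/2$ evaluations.
\end{theorem}

\begin{proof}
Represent $u_i$ by~\eqref{eq:compliance}. Since $B(\one+t(\xi-\one))=I-t(I-B(\xi))$, the $i$th entry of $U_k(\xi-\one)$ is $\inner{b}{(I-B(\xi))^kb}$. Hence~\eqref{eq:solver} coincides with~\eqref{eq:stilde}, and the enclosure follows from Theorem~\ref{th:many}.

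The residual in~\eqref{eq:recursion} is a polynomial in $t$ of degree at most $p(k-1)+1$. It is determined by $p(k-1)+2\le pk$ evaluations. Computing $U_1(\delta),\hdots,U_{m-1}(\delta)$ for one direction thus takes at most $pm^2/2$ evaluations.

Each $U_k$ is a homogeneous polynomial of degree $k$, so it is determined by its restriction to the hyperplane $\sum_j\delta_j=1$. For $m\ge2$, the $\binom{m+d-2}{d-1}$ points $\nu/(m-1)$, where $\nu$ is a multi-index with $|\nu|=m-1$, are unisolvent for polynomials of degree at most $m-1$ on this hyperplane. It is enough to use these directions. For $m=1$, no evaluation is needed.
\end{proof}

These counts depend neither on $N$ nor on the number of parameter values at which the solution is wanted. The rate is that of the Chebyshev iteration for a symmetric linear system with condition number $\gamma$, although the equation is nonlinear and $A$ may be nonsymmetric.

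\begin{remark}
For $\delta\ge0$, the spectral theorem gives $u_i(\one+t\delta)=\int(1+tx)^{-1}\rmd\mu(x)$ with a positive measure $\mu$ on $[0,\max_j\delta_j]$. By the classical theory of such functions~\cite[Chapter~5]{BGM}, the Pad\'e approximants $[n-1/n]$ and $[n/n]$ converge to it from below and from above for every $t\ge0$. The asymptotic numerical method with entrywise Pad\'e summation therefore converges on the whole half-line, and gives two-sided bounds without any knowledge of $\gamma$.
\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{Diffusion with a cubic reaction}

The first test problem of~\cite{GN} is $-\Delta u+\frac\xi3u^3=1$ on $(0,1)^2$, with zero boundary values and $0\le\xi\le e^{10}-1$. We discretize it with the five-point scheme, which satisfies (A1) and (A3). Comparison with $x_1(1-x_1)/2$ gives $A^{-1}\one\le1/8$. Hence $\frac32A^{-1}\one$ is a supersolution for $\xi=-\lambda$ as soon as $\frac\lambda3(3/16)^3\le\frac12$, and so $\lambda^\star\ge227$.

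By Theorem~\ref{th:fold}, the entries of $u$ are compliance functions of $\xi+227$, and we can take $\gamma=99$ in Theorem~\ref{th:one}. Twelve snapshots then give a relative error below $10^{-6}$ at every node, for every value of $\xi$ in the range and on every grid.

The second test problem of~\cite{GN}, $-\nabla\cdot(e^{\xi u}\nabla u)=1$ with zero boundary values, is not of the form~\eqref{eq:general}. Its exact solution nevertheless has the same structure. If $-\Delta w=1$ with zero boundary values, then $u=\xi^{-1}\log(1+\xi w)=\int_0^w(1+\xi t)^{-1}\rmd t$.

\subsection{Transport with nonlinear absorption}

This example shows that the constant $\pi^{-2}$ in Theorem~\ref{th:one} cannot be decreased, even if arbitrary low-rank approximations are allowed.

\begin{proposition}
Fix $p\ge2$ and $\gamma>1$. For each $\varepsilon$, there is a system~\eqref{eq:power} with $d=1$, satisfying (A1) and (A3), such that any $\widetilde u$ with $|\widetilde u-u|\le\varepsilon u$ on $[1,\gamma]$ has rank at least
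\begin{equation*}
  (1-o(1))\,\pi^{-2}\log\gamma\,\log(1/\varepsilon)\qquad\text{as }\varepsilon\to0 .
\end{equation*}
\end{proposition}

\begin{proof}
Let $\alpha=1/(p-1)$. The upwind scheme $u_l-u_{l-1}+\xi hu_l^p=0$, $u_0=1$, converges on $0\le x\le1$ to $(1+\xi x/\alpha)^{-\alpha}$ as $h\to0$. Let $n\ge1$ and $\delta=(\log\gamma)/n$. We sample the limit at $x=\alpha e^{-i\delta}$ and $\xi=e^{j\delta}$, for $0\le i,j\le n$. After multiplication by $e^{\alpha(j-i)\delta/2}$, which changes neither ranks nor relative errors, we obtain the matrix
\begin{equation*}
  M_{ij}=k((j-i)\delta),\qquad k(y)=(2\cosh(y/2))^{-\alpha}\le1 .
\end{equation*}
By Euler's beta integral, the Fourier transform of $k$ is $\widehat k(\omega)=|\Gamma(\alpha/2+\mathrm i\omega)|^2/\Gamma(\alpha)$. It is positive and decreasing in $|\omega|$, so that
\begin{equation*}
  z^TMz\ge\frac{\widehat k(\pi/\delta)}{2\pi}\int_{-\pi/\delta}^{\pi/\delta}\Big|\sum_jz_je^{\mathrm ij\delta\omega}\Big|^2\rmd\omega=\frac{\widehat k(\pi/\delta)}{\delta}\norm{z}^2 .
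\end{equation*}
An entrywise relative perturbation of size $\varepsilon$ has spectral norm at most $2n\varepsilon$. It leaves $M$ invertible if $2\varepsilon\log\gamma<\widehat k(\pi n/\log\gamma)$. This inequality being strict, the same holds for the samples of the scheme at the nearest nodes when $h$ is small. By Stirling's formula, $\log\widehat k(\omega)=-\pi\omega+O(\log\omega)$ as $\omega\to\infty$, which gives the result.
\end{proof}

\subsection{Equations without sign conditions}

If one of the sign conditions on $A$ and $f$ is removed, the rank can grow like a power of $1/\varepsilon$, even for one parameter in a fixed interval.

\begin{proposition}
For each $n\ge1$, there is a system $Au+\xi u^3=f$, with $A$ a nonsingular M-matrix and $|u|\le1$ on $[1,2]$, such that any $\widetilde u$ with $|\widetilde u-u|\le n^{-4/3}/50$ on $[1,2]$ has rank at least $n$. There is also such a system with $f\ge0$ and with $A$ triangular with a positive diagonal.
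\end{proposition}

\begin{proof}
For $a>0$, consider
\begin{equation*}
  u_0+\xi u_0^3=2,\qquad au_l-u_0+\xi u_l^3=-\sigma_l,\quad1\le l\le3n .
\end{equation*}
For $\xi\in[1,2]$, the values of $y=u_0(\xi)$ lie in $(0,1]$ and cover $[0.9,1]$. As $a\to0$, we have $\xi^{1/3}u_l\to\sqrt[3]{y-\sigma_l}$. Let $h=1/(100n)$ and $y_j=0.9+10jh$ for $1\le j\le n$, and take for the $\sigma_l$ the numbers $y_i$, $y_i-h$ and $y_i-2h$. Then $|u|\le1$.

We sample $\xi^{1/3}u$ at $y=y_j$ and take second differences of the rows. In the limit, this gives the matrix $M_{ij}=\varphi(y_j-y_i)$, where $\varphi(x)=\sqrt[3]{x}-2\sqrt[3]{x+h}+\sqrt[3]{x+2h}$. Its diagonal entries are $(2^{1/3}-2)h^{1/3}$. For $i\ne j$, bounding the second derivative of the cube root gives $|M_{ij}|\le h^{1/3}|j-i|^{-5/3}/144$. The smallest singular value of $M$ is therefore at least $0.7h^{1/3}>0.15\,n^{-1/3}$.

An entrywise error $n^{-4/3}/50$ on $u$ changes $M$ by at most $4\cdot2^{1/3}n^{-1/3}/50<0.11\,n^{-1/3}$ in spectral norm. This proves the first claim for small $a$. Replacing $u_l$ by $-u_l$ for $l\ge1$ gives the second.
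\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Under (A1) and (A2), the solution of an equation with a power nonlinearity $p\ge2$ is a fixed linear image of the solution of a linear, symmetric and coercive equation with the same affine parameters. For this class, the low-rank approximability assumed in~\cite{GN} becomes a theorem, and the bounds for many parameters are those of the abstract linear problem. For integer $p$ and under (A3), a certified approximation of all solutions in a box is obtained from one solution, one preconditioner and evaluations of the residual.

The results have two main limitations. First, the matrix $A$ does not depend on the parameters, so that parameter-dependent diffusion coefficients are not covered, nor are discretizations which violate (A1). Second, the solver is analyzed in exact arithmetic. The sum~\eqref{eq:solver} is subject to cancellation for large $m$, and a stable implementation remains to be designed.

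\end{document}
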